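# Trajectory Following Dynamic Programming Algorithms without Independent Sampling

Claude

*Autonomous unpublished manuscript*

We determine which sampling processes can drive the forward pass of exact Trajectory Following Dynamic Programming (TFDP) algorithms, such as SDDP, on risk-neutral multistage problems satisfying Lipschitz conditions. The noises may have infinite support, and the draws may be arbitrarily dependent. Given finitely many target sets of positive measure, let $q_k$ be the smallest probability, given the past, with which a forecaster can make the $k$-th draw hit its chosen targets. The lower bounds converge almost surely, for all such problems and algorithms, if and only if $\sum_k q_k=\infty$ almost surely for every family of targets. For the first-stage decisions, the condition is $\liminf_k q_k>0$. Necessity is proved with SDDP on linear problems whose last noise is uniform. In particular, when one scenario of a uniform noise is used per iteration, every deterministic sequence, and the scrambled Sobol' sequence, leads SDDP to a wrong value on some linear problem, whatever the solver.

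*Keywords:* Multistage stochastic programming, SDDP, quasi-Monte Carlo, node selection.

*Mathematics Subject Classification:* 90C15, 90C39, 65C05.

## 1. Introduction

Trajectory Following Dynamic Programming (TFDP) algorithms, as defined by Forcier and Leclère [3], refine lower approximations of cost-to-go functions along simulated trajectories. The best known is Stochastic Dual Dynamic Programming (SDDP) [12]. Each iteration needs a scenario, which is usually drawn from the law of the noise, independently of the past.

It is suggested in [3, §2.1] that quasi-Monte Carlo points could be used instead. One could also cycle through the scenarios, reshuffle them, or use antithetic pairs. When the backward pass is exact, the draws only decide where cuts are placed, so one might expect any sequence that fills the support to work. We show that this is false, and we characterize the sampling processes that do work. What matters is how well the next draw can be predicted from the earlier ones.

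### 1.1. Problem setting

Let $T\ge3$. The first noise is deterministic and is omitted from the notation. The noises $\boldsymbol\xi_2,\dots,\boldsymbol\xi_T$ are independent, and $\boldsymbol\xi_t$ has law $\nu_t$ on a Borel subset $\Xi_t$ of a Euclidean space. If $\Xi_t$ is finite, we assume that all its points have positive mass.

At stage $t$ one chooses $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ and pays $\ell_t(x_t,\xi_t)$. Let $X_t\subset\mathbb R^{n_t}$ be the set of states reachable from $x_0$. The Bellman operators are

$$\hat{\mathcal B}_{t-1}(W)(x,\xi)=\min_{y\in\mathcal X_t(x,\xi)}\ell_t(y,\xi)+W(y),\qquad \mathcal B_{t-1}(W)(x)=\mathbb E\big[\hat{\mathcal B}_{t-1}(W)(x,\boldsymbol\xi_t)\big].$$

We set $V_T\equiv0$, $V_{t-1}=\mathcal B_{t-1}(V_t)$ and $v^\star=V_0(x_0)$. A problem is *regular* if it satisfies the next two assumptions.

**Assumption 1.** (Well-posedness) *Each $X_t$ is bounded and $V_t$ is Lipschitz on it. For every Lipschitz $W$, the minimum defining $\hat{\mathcal B}_{t-1}(W)$ is attained on all of $X_{t-1}\times\Xi_t$, is Borel in $(x,\xi)$, and is integrable in $\xi$.*

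**Assumption 2.** (Lipschitz stage problems) *Let $2\le t\le T-1$ with $\Xi_t$ infinite. For every $L$ there is $L'$ such that $\hat{\mathcal B}_{t-1}(W)(\cdot,\xi)$ is $L'$-Lipschitz on $X_{t-1}$ for all $\xi\in\Xi_t$ and all $L$-Lipschitz $W$.*

Assumption 2 is not made in [3]. By Hoffman's error bound, it holds for linear problems with finitely many recourse matrices and bounded cost vectors and technology matrices. As in [3, Remark 1.1], we regard a loss that is a sum of maxima of affine functions as linear, since it can be written with auxiliary controls.

### 1.2. The algorithm and a first example

An *exact TFDP algorithm* starts from functions $\underline V_t^0\le V_t$ and keeps $\underline V_T^k\equiv0$. Iteration $k\ge1$ receives draws $\xi^k=(\xi_2^k,\dots,\xi_{T-1}^k)$ and has two phases.

- *Forward phase.* For $t=1,\dots,T-1$, a forward operator selects a minimizer $x_t^k$ in $\hat{\mathcal B}_{t-1}(\underline V_t^{k-1})(x_{t-1}^k,\xi_t^k)$, where $x_0^k=x_0$.
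- *Backward phase.* For $t=T-1,\dots,1$, one computes a cut $f_t^k\le\mathcal B_t(\underline V_{t+1}^k)$ on $X_t$, with equality at $x_t^k$, and sets $\underline V_t^k=\max(\underline V_t^{k-1},f_t^k)$.

The initial functions and the cuts have a common deterministic Lipschitz constant. Every choice is a Borel function of the draws used so far. The last noise is never sampled. SDDP is the case where the problem is convex and $f_t^k$ is the affine function given by a subgradient of $\mathcal B_t(\underline V_{t+1}^k)$.

We follow the lower bound and the true cost of the first-stage decision,

$$\underline v^k=\ell_1(x_1^k)+\underline V_1^{k-1}(x_1^k),\qquad \bar v^k=\ell_1(x_1^k)+V_1(x_1^k).$$

Since $\underline V_t^{k-1}\le\underline V_t^k\le V_t$, the sequence $\underline v^k$ is nondecreasing and $\underline v^k\le v^\star\le\bar v^k$.

**Example 1.1.** (Alternating draws) Let $T=3$. Let $\boldsymbol\xi_2=\pm1$ with equal probabilities, and let $\boldsymbol\xi_3$ be uniform on $[0,1]$. The first stage chooses $\lambda\in[-1,1]$ and $0\le u\le(3+\lambda)/40$, at cost $-u/2$. The second stage sets $x_2=(u,\lambda,z)$ with $z=\xi_2\lambda$. The last stage costs

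$$u+\big(u-\xi_3(2+\lambda)\big)_++\big(u-\xi_3(2-\lambda)\big)_++\big(z+\tfrac12\big)_+ .$$

Thus $V_2=u+2u^2/(4-\lambda^2)+(z+\frac12)_+$, and $v^\star=\frac12$.

Run SDDP from $\underline V_t^0\equiv0$ with $\xi_2^k=(-1)^k$. These are the draws given by the first binary digit of the van der Corput sequence. We claim that $x_1^k=(u_k,\lambda_k)$, where

$$\lambda_k=(-1)^{k-1},\qquad u_1=\tfrac1{10},\qquad u_{k+1}=\frac{14u_k^2}{9+12u_k}\le\frac{u_k}6 .$$

This is clear for $k=1$. If it holds up to $k$, then $z=-1$ at iteration $k$, and the tangent of $V_2$ there is

$$\big(1+\tfrac43u_k\big)\big(u-r_k(\lambda)\big),\qquad r_k(\lambda)=\frac{u_k^2(10-4\lambda_k\lambda)}{9+12u_k}\in\big[\tfrac37u_{k+1},u_{k+1}\big].$$

This cut does not involve $z$. It is positive at $(u_k,\lambda_k)$, where the older cuts are nonpositive, so it is also the cut for $V_1$. All cuts have slope above $1$ in $u$, and $r_k<r_\kappa$ for $\kappa<k$. The next first-stage problem therefore maximizes $r_k(\lambda)$, and its only solution is $(u_{k+1},-\lambda_k)$.

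Hence $\underline v^k=-u_k/2\to0<v^\star$ and $\bar v^k\ge\frac34$, although each scenario is drawn half of the time. No forward problem has a tie. □

### 1.3. Review of known convergence results

For linear problems with finitely supported noises, Philpott and Guan [13] show that finitely many cuts are generated. It is then enough that each scenario occur infinitely often in the forward phase. They also point out that arguments based on convergent subsequences need some independence between the iterates and the draws.

For finitely supported convex problems, Girardeau, Leclère and Philpott [4] prove convergence when the node selections, possibly grouped in blocks, are independent of the past. Guigues [5] treats risk-averse problems under independent sampling.

The complexity bounds of Lan [8], Zhang and Sun [15], and Forcier and Leclère [3] concern either independent draws or rules that inspect the current approximations, such as the problem-child rule of [1]. The bounds of [3] do not need finite supports. Leclère [9], adapting an analysis of real-time dynamic programming [2], recently obtained bounds polynomial in $T$ for independent draws from the true law.

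Latin hypercube and randomized quasi-Monte Carlo sampling are tested numerically in [6]. We know of no earlier characterization of the admissible sampling processes, and of no earlier example in which SDDP fails under an equidistributed sequence.

### 1.4. Contributions and structure of the paper

For regular problems and exact algorithms:

- we compute, for any sampling process, the worst-case probability that the lower bounds, or the first-stage decisions, fail to converge;
- we give a convergence bound that holds for arbitrarily dependent draws and infinite supports;
- we show that a linear problem can make SDDP carry out any finite-valued forecasting strategy against its own draws, until a forecast is hit and outside an event of arbitrarily small probability;
- we classify the usual sampling schemes, as summarized in Table 1.

| Draws, one per iteration | $\underline v^k\to v^\star$ guaranteed | $\bar v^k\to v^\star$ guaranteed |
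|---|---|---|
| Any deterministic sequence | no | no |
| Scrambled Sobol' or Halton, randomly shifted sequence | no | no |
| Reshuffling, Latin hypercubes, antithetic pairs | yes | no |
| Independent, with law $\bigotimes_t\mu_t$ | iff all $\nu_t\ll\mu_t$ | iff all $\nu_t\ll\mu_t$ |
| Deterministic, replaced by a fresh draw with probability $\gamma_k$ | iff $\sum\gamma_k=\infty$ | iff $\liminf\gamma_k>0$ |

*Table 1: Almost sure guarantees over all regular problems, when $\nu_2$ is not a Dirac mass.*

Section 2 states the characterization. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 justifies Table 1. Two technical lemmas are proved in Appendix A.

### 1.5. Notation

We write $a_+=\max(a,0)$, $\Xi=\Xi_2\times\dots\times\Xi_{T-1}$ and $\nu=\nu_2\otimes\dots\otimes\nu_{T-1}$. Bold letters denote the noises of the model. The symbol $\mathbb P$ refers to the draws of the algorithm. The $e_a$ are coordinate vectors, and $\mathbf 1$ is the vector of ones.

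## 2. Samplers and forecasts

Fix $T$ and $\nu_2,\dots,\nu_{T-1}$. A *sampler* is any sequence $(\xi^k)_{k\ge1}$ of random elements of $\Xi$. Its law is fixed before the problem is chosen.

Let $\mathcal A^k$ be the $\sigma$-algebra generated by $\xi^1,\dots,\xi^k$, with $\mathcal A^0$ trivial. Let $\mathcal A_t^k$ be generated by $\mathcal A^{k-1}$ and $\xi_2^k,\dots,\xi_t^k$, so that $\mathcal A_1^k=\mathcal A^{k-1}$.

**Definition 2.1.** (Targets and forecasts) A *target family* $\mathcal C$ consists, for $2\le t\le T-1$, of a nonempty finite collection $\mathcal C_t$ of Borel subsets of $\Xi_t$ of positive $\nu_t$-measure. We set $\pi=\prod_t\min_{C\in\mathcal C_t}\nu_t(C)>0$.

A *forecast* for iteration $k$ is a tuple $C^k=(C_t^k)_{2\le t\le T-1}$, where $C_t^k$ is an $\mathcal A_{t-1}^k$-measurable element of $\mathcal C_t$. It is *hit* if $\xi_t^k\in C_t^k$ for all $t$. It is *committed* if the whole tuple is $\mathcal A^{k-1}$-measurable.

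Define by backward induction

$$Q_{T-1}^k=1,\qquad Q_{t-1}^k=\min_{C\in\mathcal C_t}\mathbb E\big[\mathbb 1_C(\xi_t^k)\,Q_t^k\,\big|\,\mathcal A_{t-1}^k\big],\qquad q_k(\mathcal C)=Q_1^k .$$

**Lemma 2.2.** *Every forecast satisfies $\mathbb P[C^k\text{ is hit}\mid\mathcal A^{k-1}]\ge q_k(\mathcal C)$, and some forecast achieves equality. If $\Xi$ is finite, then*

$$q_k(\mathcal C)\ge\min_{a\in\Xi}\mathbb P[\xi^k=a\mid\mathcal A^{k-1}]. \tag{1}$$

*For the family of singletons, (1) is an equality and is achieved by a committed forecast.*

*Proof.* By backward induction, $\mathbb P[\xi_s^k\in C_s^k\ \forall s>t\mid\mathcal A_t^k]\ge Q_t^k$. Equality holds if each $C_s^k$ is a minimizer in the recursion.

Let $\Xi$ be finite. Given a forecast, choose $a_2\in C_2^k$, then $a_3$ in the value that $C_3^k$ takes when $\xi_2^k=a_2$, and so on. The scenario $a$ is $\mathcal A^{k-1}$-measurable, and $\xi^k=a$ implies a hit. This proves (1). Forecasting the least likely scenario gives equality. □

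We associate two numbers with the sampler:

$$p_{\rm val}=\sup_{\mathcal C}\mathbb P\Big[\sum_kq_k(\mathcal C)<\infty\Big],\qquad p_{\rm dec}=\sup_{\mathcal C}\mathbb P\Big[\liminf_kq_k(\mathcal C)=0\Big].$$

**Theorem 2.3.** (Worst-case failure probabilities) *For every sampler,*

$$\sup\,\mathbb P[\underline v^k\not\to v^\star]=p_{\rm val},\qquad \sup\,\mathbb P[\bar v^k\not\to v^\star]=p_{\rm dec}. \tag{2}$$

*The suprema are over regular problems with laws $\nu_2,\dots,\nu_{T-1}$ and over exact TFDP algorithms. Moreover:*

(i) *they do not change if we only allow SDDP, started from $0$ and with any forward operators, on linear problems whose last noise is uniform on an interval;*

(ii) *if $T=3$ or $\Xi$ is finite, they are approached by such problems on which failure occurs for every choice of primal and dual solutions.*

For finite $\Xi$, the conditions $p_{\rm val}=0$ and $p_{\rm dec}=0$ thus read, respectively,

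$$\sum_k\min_{a\in\Xi}\mathbb P[\xi^k=a\mid\mathcal A^{k-1}]=\infty\quad\text{a.s.},\qquad \liminf_k\min_{a\in\Xi}\mathbb P[\xi^k=a\mid\mathcal A^{k-1}]>0\quad\text{a.s.}$$

**Remark 2.4.** (Finitely supported convex problems) Replacing the last loss by its expectation does not change the run of SDDP. So, for finite $\Xi$, (2) also holds within the class of convex problems with finitely supported noises. By [13], it does not hold within finitely supported linear problems. One noise of infinite support, which is never sampled, is enough to lose the criterion of [13]. □

## 3. A bound for arbitrary samplers

It is observed in [3, Lemma 4.5] that a node is useful as soon as it is no worse than average. We show that finitely many sets of such nodes serve for all iterations. We then count the increases of the approximations on a net, as in [9].

**Theorem 3.1.** *Consider a regular problem, an exact TFDP algorithm and $\varepsilon>0$. There are a target family $\mathcal C$ and a constant $K$ such that, for every sampler,*

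$$\mathbb E\Big[\sum_{k\ge1}q_k(\mathcal C)\,\mathbb 1_{\{\bar v^k-\underline v^k>\varepsilon\}}\Big]\le K. \tag{3}$$

*Proof.* Let $L>0$ be a Lipschitz constant for all $V_t$ and $\underline V_t^k$. Set $M=\max_t\sup_{X_t}(V_t-\underline V_t^0)$ and $\delta=\varepsilon/(4T)$.

*Choice of the targets.* Let $\mathcal W_t$ be the set of $L$-Lipschitz functions on $X_t$ lying between $\underline V_t^0$ and $V_t$. It is totally bounded in the uniform norm. For $2\le t\le T-1$ and $(x,W)\in X_{t-1}\times\mathcal W_t$, define

$$\Delta_t^{x,W}(\xi)=\hat{\mathcal B}_{t-1}(V_t)(x,\xi)-\hat{\mathcal B}_{t-1}(W)(x,\xi)\in[0,M].$$

These functions form a totally bounded set in the uniform norm on $\Xi_t$. This is clear if $\Xi_t$ is finite. Otherwise it follows from Assumption 2, which gives

$$\|\Delta_t^{x,W}-\Delta_t^{x',W'}\|_\infty\le2L'\|x-x'\|+\|W-W'\|_\infty .$$

Choose a finite $\delta$-net $(D_{t,i})_i$ of this set. Let $\mathcal C_t$ consist of the sets $C_{t,i}=\{D_{t,i}\ge\int D_{t,i}\,d\nu_t\}$, each of which has positive measure.

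At iteration $k$, write $\Delta_t^k$ for the function associated with $(x_{t-1}^k,\underline V_t^{k-1})$. Forecast $C_t^k=C_{t,i}$, where $i$ is the first index with $\|\Delta_t^k-D_{t,i}\|_\infty\le\delta$.

*Effect of a hit.* Set $g_t^k=V_t-\underline V_t^k$ and $d_t^k=\|\underline V_t^k-\underline V_t^{k-1}\|_\infty$. If the forecast is hit, then for $2\le t\le T-1$,

$$g_{t-1}^k(x_{t-1}^k)\le\int\Delta_t^k\,d\nu_t\le\Delta_t^k(\xi_t^k)+2\delta\le g_t^{k-1}(x_t^k)+2\delta .$$

The first inequality uses the tightness of the cut and $\underline V_t^k\ge\underline V_t^{k-1}$. The second uses the hit. The third holds because $x_t^k$ is optimal for $\underline V_t^{k-1}$ and feasible for the problem with $V_t$.

Since $g_{T-1}^k(x_{T-1}^k)=0$ and $g_t^{k-1}\le g_t^k+d_t^k$, we obtain

$$\bar v^k-\underline v^k=g_1^{k-1}(x_1^k)\le\frac\varepsilon2+\sum_{t=1}^{T-1}d_t^k .$$

*Counting.* If a hit occurs while $\bar v^k-\underline v^k>\varepsilon$, then $d_t^k>2\delta$ for some $t$. Let $N_t$ be a finite $\delta/(2L)$-net of $X_t$. Then $\underline V_t$ increases by more than $\delta$ at some point of $N_t$. The total increase at any point is at most $M$, so there are at most $K=(M/\delta)\sum_t|N_t|$ such iterations.

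Finally, $\bar v^k-\underline v^k$ is $\mathcal A^{k-1}$-measurable. Taking expectations and using Lemma 2.2 gives (3). □

The sum in (3) is almost surely finite. Hence, up to null sets,

$$\{\lim_k\underline v^k<v^\star-\varepsilon\}\subset\Big\{\sum_kq_k(\mathcal C)<\infty\Big\},\qquad\{\limsup_k\bar v^k>v^\star+\varepsilon\}\subset\{\liminf_kq_k(\mathcal C)=0\}.$$

Letting $\varepsilon\downarrow0$ proves that the suprema in (2) are at most $p_{\rm val}$ and $p_{\rm dec}$.

For independent draws from $\nu$ we have $q_k=\pi$, and the bounds of [9] are much stronger than (3). The purpose of (3) is to cover every sampler.

## 4. Linear problems that anticipate the sampler

In Example 1.1, the first-stage decision bets on the scenario that will not be drawn. We now show that SDDP can be made to follow any betting strategy. Below, $s_k=1$ means that a bet is placed at iteration $k$.

**Proposition 4.1.** *Fix a target family, forecasts $(C^k)$, $\mathcal A^{k-1}$-measurable variables $s_k\in\{0,1\}$, and $\eta>0$. Let $A$ be the event that no forecast with $s_k=1$ is hit.*

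*There are a regular linear problem with uniform last noise and $v^\star=0$, forward operators, and an event $A'\subset A$ with $\mathbb P[A\setminus A']\le\eta$, such that SDDP started from $0$ satisfies on $A'$*

$$\underline v^k\le0\ \text{ for all }k,\qquad\bar v^k\ge\pi/2\ \text{ whenever }s_k=1. \tag{4}$$

*The following refinements can be combined.*

(i) *If $s_k=\mathbb 1_{\{k>k_0\}}$ for a deterministic $k_0$, we can instead have $v^\star>0$, and $v^\star\ge\pi/2$ when $k_0=0$.*

(ii) *If the forecasts are committed, we can arrange that all forward solutions and all cuts are unique on $A'$.*

(iii) *If $\Xi$ is finite, we can take $\eta=0$.*

The state will have three parts. A scalar $m$ records the past draws, a vector $\lambda$ carries the bet, and a stake $w$ survives only if the forecast is hit. The stake is costly in expectation, but the cuts ignore this cost as long as no hit occurs.

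Let $J=\mathcal C_2\times\dots\times\mathcal C_{T-1}$, with elements $j=(j_2,\dots,j_{T-1})$. Let $\Lambda$ be the unit simplex of $\mathbb R^{J\cup\{0\}}$, where the index $0$ stands for not betting. Define an $\mathcal A^{k-1}$-measurable index $a_k$ as follows:

- $a_k=0$ if $s_k=0$;
- $a_k=C^k$ if $s_k=1$, in the committed case;
- $a_k$ is the first $j\in J$ with $j_2=C_2^k$ if $s_k=1$, in the general case.

### 4.1. Storing the past in one number

Enumerate as $(t_i,R_i)_{i\ge1}$ the pairs formed by a stage $2\le t\le T-1$ and a dyadic cube of the space containing $\Xi_t$. Set

$$r_t(\xi)=\frac1T\sum_{i:\ t_i=t}2^{-i^2}\mathbb 1_{R_i}(\xi),\qquad\rho_t=\frac{e^{r_t}}{\int e^{r_t}\,d\nu_t}.$$

Then $\int\rho_t\,d\nu_t=1$ and $|\log\rho_t|\le0.6/T$. In particular, any product of factors $\rho_t(\xi_t)$ with distinct $t$ lies in $[\frac12,2]$. From the draws alone, define

$$u_1=2^{-10},\qquad m_t^k=u_k\prod_{s=2}^t\rho_s(\xi_s^k),\qquad y_k=m_{T-1}^k,\qquad u_{k+1}=y_k^2 .$$

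Let $b_k=2^{-2^k}$. The intervals $I_k=(b_k^6,b_k^4)$ are pairwise disjoint.

**Lemma 4.2.** *We have $m_t^k\in[u_k/2,2u_k]\subset I_k$ and $u_{k+1}\le u_k/256$. For fixed $k$ and $t$, the number $m_t^k$ is an injective Borel function of $(\xi^1,\dots,\xi^{k-1},\xi_2^k,\dots,\xi_t^k)$.*

Thus $a_{k+1}$ is a function of $y_k$. The next lemma stores this function in a smooth map.

**Lemma 4.3.** *There are a set $Y\subset\bigcup_kI_k$, numbers $0<\epsilon_k\le b_k^{12}/4$, and a $C^1$ map $h:[0,\frac12]\to\mathbb R^{J\cup\{0\}}$ with $h(0)=0$ and*

$$\|h'(s)\|_\infty\le\operatorname{dist}(s,Y\cup\{0\}), \tag{5}$$

*such that, with probability at least $1-\eta$,*

$$y_k\in Y\quad\text{and}\quad h(y_k)=\epsilon_k(\mathbf 1-e_{a_{k+1}})\qquad\text{for all }k. \tag{6}$$

*If $\Xi$ is finite, we can take $\eta=0$.*

Both lemmas are proved in Appendix A. We let $A'$ be the intersection of $A$ with the event (6).

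### 4.2. The problem

The state is $x=(m,\lambda,w)\in\mathbb R\times\mathbb R^{J\cup\{0\}}\times\mathbb R^J$, and we write $|w|=\sum_jw_j$.

*Stage 1* has cost $-m/2$ and constraints

$$\lambda\in\Lambda,\qquad w=(\lambda_j)_{j\in J},\qquad0\le m\le2^{-11}(1+\lambda_{a_1}).$$

Note that $a_1$ is deterministic. In case (i) we add the constraint

$$\lambda_0\le\Gamma m,\qquad\text{where }\Gamma=0\text{ if }k_0=0\text{ and }\Gamma=b_{k_0}^{-6}\text{ otherwise.} \tag{7}$$

*Stages $2\le t\le T-1$* have no cost. They multiply $m$ by $\rho_t(\xi_t)$ and leave $\lambda$ unchanged. In the committed case, the new stake is

$$w_j'=\mathbb 1_{j_t}(\xi_t)\,w_j. \tag{8}$$

In the general case, it is any $w'$ such that

$$w'\ge0,\qquad\sum_j\mathbb 1_{j_t}(\xi_t)\,w_j\le|w'|\le t. \tag{9}$$

*Stage $T$* keeps the state. Its noise $\zeta$ is uniform on $[0,\frac12]$, and its cost is

$$m+\Big(\frac{m-\zeta}{(1-\zeta)^3}+\frac12\langle h'(\zeta),\lambda\rangle\Big)_++\Big(|w|-\frac\pi2\Big)_+ .$$

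Therefore

$$V_{T-1}(x)=m+\int_0^{1/2}\Big(\frac{2(m-s)}{(1-s)^3}+\langle h'(s),\lambda\rangle\Big)_+ds+\Big(|w|-\frac\pi2\Big)_+. \tag{10}$$

This is a linear problem with deterministic recourse matrices and cost vectors. The reachable sets are bounded. On a fixed neighbourhood of them, the feasible sets are nonempty and Lipschitz in the incoming state, uniformly in the noise. For (9), this uses that the incoming stake is at most $t-1$. The problem is thus regular, and all Benders cuts have uniformly bounded slopes. Costs after the first stage are nonnegative on reachable states, so $0$ is a valid initial approximation.

**Lemma 4.4.** *Every feasible first-stage decision satisfies*

$$\ell_1(x)+V_1(x)\ge\frac m2+\pi\Big(\frac12-\lambda_0\Big)_+. \tag{11}$$

*Without (7), $v^\star=0$. With (7), $v^\star>0$, and $v^\star\ge\pi/2$ if $k_0=0$.*

*Proof.* Let $\pi_t=\prod_{s=t+1}^{T-1}\min_{C\in\mathcal C_s}\nu_s(C)$. By (10), backward induction and Jensen's inequality, $V_t(x)\ge m+(\pi_t|w|-\pi/2)_+$ on $X_t$. At $t=1$ we have $|w|=1-\lambda_0$, which gives (11).

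Without (7), choose $m=0$ and $\lambda=e_0$, and keep $w=0$. This costs $0$, because $\|h'(s)\|_\infty\le s$. With (7), the right-hand side of (11) is at least $m/2+\pi(\frac12-\Gamma m)_+$. The minimum of this function over $m\ge0$ is positive, and it equals $\pi/2$ if $\Gamma=0$. □

It remains to specify the forward operators, which only matter for (9). Let $\sigma$ be the sum on the left of (9). Suppose that $t\le T-2$ and that the new value of $m$ is a possible value of $m_t^k$ for some $k$. By Lemma 4.2, this value determines $k$ and the draws, hence $C_{t+1}^k$. It does so in a Borel way, by the Lusin–Souslin theorem recalled in Appendix A.

The operator then proposes $w'=\sigma e_j$, where $j$ is the first index with $j_{t+1}=C_{t+1}^k$. In all other cases it proposes $\sigma e_j$ for a fixed $j$. It returns its proposal if the proposal is optimal, and the lexicographically smallest optimal solution otherwise.

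### 4.3. The run of SDDP

*Proof of Proposition 4.1.* We work on $A'$. Define the affine functions

$$\varphi_k(x)=\frac{m-y_k^2}{(1-y_k)^2}+\langle h(y_k),\lambda\rangle,$$

which do not depend on $w$. We have $y_k^2=u_{k+1}$, $1\le(1-y_k)^{-2}\le\frac54$ and $\epsilon_k\le u_{k+1}/4$. So, for $\lambda\in\Lambda$, (6) gives

$$\varphi_k(x)\ge m-u_{k+1}+\epsilon_k(1-\lambda_{a_{k+1}})\quad\text{if }m\ge u_{k+1}, \tag{12}$$

$$\varphi_k(x)\le m-u_{k+1}/2\quad\text{if }m\le2u_{k+1}. \tag{13}$$

We prove by induction on $k$ that $x_1^k$ has coordinates $(m,\lambda)=(u_k,e_{a_k})$, that $\underline v^k=-u_k/2$, and that $f_t^k=\varphi_k$ for every $t$. Assume this for all iterations before $k$.

*Step 1: the first stage.* The point $(u_k,e_{a_k})$ is feasible. In particular it satisfies (7) when that constraint is present, because $\Gamma u_k\ge1$ for $k\le k_0$ and $a_k\ne0$ for $k>k_0$.

For $k=1$, this point is the only maximizer of $m$. For $k\ge2$, the objective is

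$$-m/2+\max(0,\varphi_1,\dots,\varphi_{k-1}).$$

It exceeds $-u_k/2$ when $m<u_k$. When $m\ge u_k$, (12) shows that it is at least

$$-\frac{u_k}2+\frac{m-u_k}2+\epsilon_{k-1}(1-\lambda_{a_k}).$$

At $(u_k,e_{a_k})$ we have $\varphi_{k-1}=0$, and the older cuts are negative by (13). This point is therefore the unique solution, with value $-u_k/2$.

*Step 2: the trajectory.* The first coordinate of $x_t^k$ is $m_t^k$. The approximations do not depend on $w$, so under (9) the proposal of the forward operator is optimal. Under either (8) or (9), the final stake is

$$|w|=s_k\prod_{t=2}^{T-1}\mathbb 1_{C_t^k}(\xi_t^k),$$

which is $0$ on $A$. Hence $x_{T-1}^k=(y_k,e_{a_k},0)$.

*Step 3: the cut at stage $T-1$.* The last term of (10) vanishes near $x_{T-1}^k$. Since $y_k\in Y$, (5) gives $|\langle h'(s),e_{a_k}\rangle|\le|y_k-s|$. At $x_{T-1}^k$, the bracket in the integral is thus positive for $s<y_k$ and negative for $s>y_k$. By dominated convergence, $V_{T-1}$ is differentiable there, with tangent

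$$m+\int_0^{y_k}\Big(\frac{2(m-s)}{(1-s)^3}+\langle h'(s),\lambda\rangle\Big)ds=\varphi_k(x).$$

Here we used $\int_0^y2(1-s)^{-3}ds=(1-y)^{-2}-1$ and $\int_0^y2s(1-s)^{-3}ds=y^2(1-y)^{-2}$.

*Step 4: the other cuts.* Let $m\in[u_k/2,2u_k]$ and $\lambda\in\Lambda$. By (12) and (13),

$$\varphi_k>m-u_k/2\ge\max(0,\varphi_1,\dots,\varphi_{k-1}).$$

By compactness, $\varphi_k$ remains the largest of these functions for $(m,\lambda)$ in a neighbourhood of this set.

Let $t\le T-2$, and suppose that $f_{t+1}^k=\varphi_k$. We have $\rho_{t+1}(\xi)\,m_t^k\in[u_k/2,2u_k]$ for every $\xi\in\Xi_{t+1}$. So, for all $x$ near $x_t^k$,

$$\mathcal B_t(\underline V_{t+1}^k)(x)=\int\varphi_k\big(\rho_{t+1}(\xi)m,\lambda,w\big)\,\nu_{t+1}(d\xi)=\varphi_k(x).$$

The only possible Benders cut is thus $f_t^k=\varphi_k$. This completes the induction.

We have $\underline v^k=-u_k/2\le0$. If $s_k=1$, then $\lambda_0=0$ at iteration $k$, and (11) gives $\bar v^k\ge\pi/2$. This proves (4). Lemma 4.4 gives the values of $v^\star$. Under (8) no choice is left at any step, which proves (ii). Claim (iii) follows from Lemma 4.3. □

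### 4.4. Proof of Theorem 2.3

The upper bounds were proved in Section 3. Fix $\mathcal C$ and $\eta>0$, and take forecasts that achieve equality in Lemma 2.2.

*Lower bounds.* We use Lévy's extension of the Borel–Cantelli lemma [14, §12.15]: for events $H_k\in\mathcal A^k$, almost surely, $\sum_k\mathbb 1_{H_k}$ is finite if and only if $\sum_k\mathbb P[H_k\mid\mathcal A^{k-1}]$ is finite.

It shows that there are almost surely finitely many hits on $\{\sum_kq_k<\infty\}$. For $k_0$ large enough, the probability of having no hit after $k_0$ is therefore at least $\mathbb P[\sum_kq_k<\infty]-\eta$. Proposition 4.1(i) then gives a problem with

$$\mathbb P[\lim_k\underline v^k<v^\star]\ge\mathbb P\Big[\sum_kq_k<\infty\Big]-2\eta .$$

*Decisions.* Set $s_k=1$ if and only if $q_k\le\eta\,2^{-1-(s_1+\dots+s_{k-1})}$. Then $\sum_ks_kq_k\le\eta$, so $\mathbb P[A]\ge1-\eta$. On $\{\liminf_kq_k=0\}$, infinitely many $s_k$ equal $1$. Proposition 4.1 gives a problem with $v^\star=0$ and

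$$\mathbb P[\limsup_k\bar v^k\ge\pi/2]\ge\mathbb P[\liminf_kq_k=0]-2\eta .$$

This proves (2) and (i). If $T=3$, every forecast is committed. If $\Xi$ is finite, Lemma 2.2 shows that singletons and committed forecasts suffice. Proposition 4.1(ii) then proves (ii). □

## 5. Application to usual samplers

In this section $\nu_2$ is not a Dirac mass. All the negative statements use committed forecasts that depend only on the second stage, with $\mathcal C_t=\{\Xi_t\}$ for $t\ge3$. They therefore hold for every $T\ge3$ and every solver. SDDP is started from $0$.

**Corollary 5.1.** (Deterministic sequences) *There is $c>0$, depending only on $\nu_2$, with the following property. For every deterministic sequence in $\Xi$, there is a regular linear problem on which SDDP satisfies $\underline v^k\le v^\star-c$ for all $k$.*

*Proof.* Split $\Xi_2$ into two sets of positive measure, and always forecast the one that does not contain $\xi_2^k$. Apply Proposition 4.1(i) and (ii) with $k_0=0$ and $\eta<1$. The run is deterministic, so we can take $c=\pi/2$. □

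**Corollary 5.2.** (Randomized quasi-Monte Carlo) *Let each $\nu_t$, $2\le t\le T-1$, be uniform on $[0,1)$.*

(i) *Suppose that the first base-$b$ digit of $\xi_2^k$ is periodic in $k$, with a deterministic period. Then there is a regular linear problem on which SDDP satisfies $\lim_k\underline v^k<v^\star$ almost surely.*

(ii) *Suppose that $\xi^k=z^k+S$ modulo $1$, with $(z^k)$ deterministic and $S$ random. Then $p_{\rm val}=p_{\rm dec}=1$.*

*Proof.* For (i), consider the finite-valued sampler that retains only this digit. After one period, a digit that will not be drawn is known. Apply Proposition 4.1 with (i), (ii) and (iii). The resulting problem depends on $\xi_2$ through its first digit, so it is also a problem for the original laws.

For (ii), $\xi^1$ determines all later draws. Taking the two halves of $[0,1)$ as targets gives $q_k=0$ for $k\ge2$. □

Case (i) includes the Sobol' and Halton sequences, whose first coordinate is a van der Corput sequence. It still includes them after a digital shift or Owen's scrambling [11], since these apply one and the same random permutation to the first digit of all points.

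**Corollary 5.3.** (The other rows of Table 1)

(i) *Suppose that the draws are read one by one from independent blocks of fixed size at least $2$. Suppose that the blocks are uniform random orderings of a finite $\Xi$ or, for uniform noises, Latin hypercube samples in random order or antithetic pairs. Then $p_{\rm val}=0$ and $p_{\rm dec}=1$.*

(ii) *Suppose that the draws are independent with law $\bigotimes_t\mu_t$. Then $p_{\rm val}=p_{\rm dec}=0$ if $\nu_t\ll\mu_t$ for all $t$, and $p_{\rm val}=p_{\rm dec}=1$ otherwise.*

(iii) *Suppose that the draws are independent with laws $\gamma_k\nu+(1-\gamma_k)\delta_{z^k}$. Then $p_{\rm val}=0$ if and only if $\sum_k\gamma_k=\infty$, and $p_{\rm dec}=0$ if and only if $\liminf_k\gamma_k>0$.*

*Proof.* (i) At the first draw of a block, $q_k\ge1/|\Xi|$ for random orderings, and $q_k=\pi$ in the other two cases. At the last draw of a block, $\xi_2^k$ or its stratum is determined by the past, so $q_k=0$ for a suitable family.

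(ii) Here $q_k=\prod_t\min_{C\in\mathcal C_t}\mu_t(C)$. If $\nu_t\not\ll\mu_t$, use a single $\mu_t$-null target at that stage. (This is the one case in this section where the committed forecast may concern a stage other than the second.)

(iii) Every forecast is hit with conditional probability at least $\gamma_k\pi$. With two disjoint targets at stage $2$, we have $q_k\le\gamma_k$. □

For finitely supported linear problems, cycling through the scenarios does converge [13]. However, it admits no complexity bound of the kind proved in [3, 8, 9, 15].

**Corollary 5.4.** *Let $\Xi$ be finite and fix a deterministic sequence. For every $N$, there is a linear problem with finitely supported noises on which SDDP satisfies $\underline v^k\le v^\star-c$ for all $k\le N$. The constant $c>0$, the state dimension, and the bounds on diameters and Lipschitz constants do not depend on $N$.*

*Proof.* In the problem of Corollary 5.1, replace the last loss by the deterministic function

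$$\max(0,\varphi_1,\dots,\varphi_N)+(|w|-\pi/2)_+ .$$

The $\varphi_\kappa$ are distinct affine minorants of the function (10), which is differentiable at $x_{T-1}^k$ with tangent $\varphi_k$. So $\varphi_k$ is the only active piece at that point, and the first $N$ iterations are unchanged.

By Jensen's inequality, $V_1\ge\max(0,\varphi_N)+\pi/2$ on $X_1$. Step 1 of Subsection 4.3 then gives $v^\star\ge\pi/2-u_{N+1}/2$, whereas $\underline v^k=-u_k/2\le-u_{N+1}/2$ for $k\le N$. □

**Remark 5.5.** (A safe use of quasi-Monte Carlo) The proof of Theorem 3.1 is unaffected by additional valid cuts with the same Lipschitz constant. Suppose that each iteration runs several forward phases with the same approximations, and that one of its scenarios has law $\nu$ and is independent of earlier iterations. Then (3) holds with $q_k=\pi$. A quasi-Monte Carlo point set with uniform marginals is thus safe when it is randomized afresh at each iteration. □

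**Remark 5.6.** (Scope) The counterexamples concern single-cut SDDP in exact arithmetic. They are built for the given sampler, and their limiting first-stage model has several minimizers. We make no claim about generic data. When $T\ge4$ and $\Xi$ is infinite, the general lower bound in Theorem 2.3 uses a particular tie-breaking rule at the intermediate stages. We do not know whether this can always be avoided. □

## A. Proofs of the encoding lemmas

The first proof uses lacunary series in the manner of von Neumann's construction of independent real numbers [10]. The second uses the Lusin–Souslin theorem [7, Theorem 15.1 and Corollary 15.2]: an injective Borel map between standard Borel spaces sends Borel sets to Borel sets, and has a Borel inverse on its range.

*Proof of Lemma 4.2.* We have $m_t^k\in[u_k/2,2u_k]$, and so $u_k^2/4\le u_{k+1}\le4u_k^2$. By induction, $4b_k^6\le u_k\le b_k^4/4$, with equalities for $k=1$. This gives the first assertions.

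Up to an additive constant, $\log m_t^k$ equals $\sum_{\kappa,s}2^{k-\kappa}r_s(\xi_s^\kappa)$, where the sum runs over the draws made so far. If two histories $\xi$ and $\xi'$ give the same value, then

$$\sum_ic_i2^{-i^2}=0,\qquad c_i=\sum_\kappa2^{k-\kappa}\big(\mathbb 1_{R_i}(\xi_{t_i}^\kappa)-\mathbb 1_{R_i}(\xi_{t_i}'^{\,\kappa})\big).$$

The $c_i$ are bounded integers. For every $n$, the number $2^{n^2}\sum_{i>n}c_i2^{-i^2}$ is an integer, since it equals $-\sum_{i\le n}c_i2^{n^2-i^2}$. It tends to $0$, so it vanishes for large $n$. Hence $c_i=0$ for all large $i$.

Suppose that $z=\xi_s^\kappa\ne\xi_s'^{\,\kappa}$ for some $\kappa$ and $s$. Every sufficiently small dyadic cube containing $z$ contains no other point drawn at stage $s$ in either history. For the infinitely many corresponding indices $i$,

$$c_i=\sum_{l:\ \xi_s^l=z}2^{k-l}-\sum_{l:\ \xi_s'^{\,l}=z}2^{k-l}.$$

This is nonzero by uniqueness of binary expansions, because $\kappa$ occurs only in the first sum. We have reached a contradiction. □

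*Proof of Lemma 4.3.* The index $a_{k+1}$ is a Borel function of $(\xi^1,\dots,\xi^k)\in\Xi^k$. Let $B_{k,a}$ be the image under $y_k$ of the set of histories for which $a_{k+1}=a$. By Lemma 4.2 and the Lusin–Souslin theorem, these are pairwise disjoint Borel subsets of $I_k$.

By inner regularity of the law of $y_k$, there are compact sets $Y_{k,a}\subset B_{k,a}$ with

$$\mathbb P\Big[y_k\notin\bigcup_aY_{k,a}\Big]\le\eta2^{-k}.$$

If $\Xi$ is finite, take $Y_{k,a}=B_{k,a}$. Let $Y=\bigcup_{k,a}Y_{k,a}$. The set $Y\cup\{0\}$ is closed, since the intervals $I_k$ accumulate only at $0$.

Choose smooth functions $\chi_{k,a}$ with values in $[0,1]$ and pairwise disjoint compact supports in $I_k$, such that $\chi_{k,a}=1$ near $Y_{k,a}$. Set

$$h=\sum_{k,a}\epsilon_k\,\chi_{k,a}\,(\mathbf 1-e_a).$$

The support of $\chi_{k,a}'$ is compact and disjoint from $Y\cup\{0\}$. So (5) holds for $s>0$ once each $\epsilon_k\in(0,b_k^{12}/4]$ is small enough. Both $h$ and $h'$ then tend to $0$ at $0$, so $h$ is $C^1$ on $[0,\frac12]$. Finally, (6) holds whenever $y_k\in\bigcup_aY_{k,a}$ for all $k$, which has probability at least $1-\eta$. □
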